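\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Gaussian Rigidity for the Modified Stationary Measure\\ of Langevin Discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
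Weak backward error analysis approximates the stationary law of stochastic gradient Langevin dynamics (SGLD) by partial sums of a power series in the step size. We ask for which losses this series converges. With full gradients, we show that it converges for some positive step size if and only if the empirical loss is quadratic. With minibatches, it diverges at every step size, with probability $1-O(n^{-1/2})$ over the $n$ samples, unless the loss is a fixed quadratic plus a term that does not involve the parameters. The divergence is nearly factorial: against a single Schwartz test function, the $k$-th coefficient exceeds $(ck/\log^2k)^k$ infinitely often. For quadratic losses we determine the exact order of growth, which shows that $\log^2k$ cannot be replaced by anything of smaller order than $\log k$. The results hold in every dimension, without assuming convexity or analyticity.
\end{abstract}

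\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $f(x,z)$ be the loss incurred by parameters $x\in\R^d$ at a data point $z\in\mathcal Z$. Given independent samples $\z=(z_1,\dots,z_n)$ from a distribution $\mathcal D$, write $F_\z=\frac1n\sum_i f(\cdot,z_i)$ for the empirical loss. One step of stochastic gradient Langevin dynamics (SGLD), with step size $\eta>0$ and inverse temperature $\beta>0$, moves $x$ to
\begin{equation}
\label{eq:sgld}
X^+=x-\eta\nabla F_\zeta(x)+\sqrt{2\eta/\beta}\;W .
\end{equation}
Here $F_\zeta$ is the average loss over a minibatch $\zeta$ of $n_b\ge1$ points drawn uniformly from $\z$ with replacement, and $W\sim\mathcal N(0,I_d)$ is independent of $\zeta$. We also consider the \emph{full gradient} algorithm, in which $\zeta=\z$.

For small $\eta$, the stationary law of \eqref{eq:sgld} is close to the Gibbs density $\rho_\z\propto e^{-\beta F_\z}$. Weak backward error analysis corrects this density to a modified stationary measure
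\begin{equation}
\label{eq:series}
\pi^N_\z=\rho_\z\sum_{k=0}^N\eta^k\mu_{k,\z},
\end{equation}
whose coefficients solve a sequence of Poisson equations. \citet{LG} used $\pi^N_\z$ to bound the generalization error of SGLD. For each fixed $N$, they showed that it approximates the algorithm within $O(\eta^N)$ and is uniformly stable of order $O(1/n)$. They truncate the expansion so as not to have to justify its convergence, and their constants depend on $N$.

In this article we ask \emph{for which losses and datasets one can let $N\to\infty$}. This is sometimes possible. The example computed by Li and Gazeau is the Ornstein--Uhlenbeck process with exact gradients, and for it \eqref{eq:series} converges to the true stationary law at every stable step size. One might expect the same for all losses that are regular enough, or at least for least squares.

We show that the example is isolated. With full gradients, every non-quadratic loss gives a divergent series, however regular it is and however close to a quadratic. For quadratic losses, any minibatch noise makes the series diverge. We then deduce a statement about arbitrary losses: with minibatches, the series can converge on a non-vanishing fraction of large datasets only if the algorithm ignores the data and samples a Gaussian. Table~\ref{tb:rates} lists the growth rates that we prove.

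Section~\ref{subsec:related} places these results in the literature, and Section~\ref{sec:main} states them. Section~\ref{sec:sketch} explains the ideas, and Section~\ref{sec:discussion} discusses consequences and limitations. Complete proofs are in Sections~\ref{sec:rigidity}--\ref{sec:random}.

\subsection{Related Works}
\label{subsec:related}

Expansions of the stationary law in the step size go back to \citet{TT}. The construction \eqref{eq:series} is due to \citet{DF} on the torus and \citet{Kopec} on $\R^d$. Its algebraic structure has since been described to all orders by \citet{BL}. For SGLD, recent work bounds the stationary bias in Wasserstein distance \citep{PW} and identifies its first order coefficient \citep{Ye}. These results are either formal or concern a fixed order. Both \citet{DF} and \citet{Kopec} remark, without proof, that the series for the modified \emph{generator} does not converge. That does not decide the question for the stationary measure, as the Gaussian example shows. In the positive direction, \citet{HCX} expand the stationary \emph{mean} of Markovian linear stochastic approximation in a convergent series. We know of no earlier characterization of the losses for which \eqref{eq:series} converges.

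\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Losses & Growth of $\|\mu_{k,\z}\|_{L^2(\rho_\z)}^{1/k}$ & Result\\ \hline
Quadratic, no gradient noise & bounded & Theorem~\ref{thm:quadratic}(i)\\
Quadratic, gradient noise, one Hessian & of order $k/\log k$ & Theorem~\ref{thm:quadratic}(ii)\\
Quadratic, several Hessians & of order $k$ & Theorem~\ref{thm:quadratic}(iii)\\ \hline
$F_\z$ not quadratic & at least $k/\log^2k$ & Theorem~\ref{thm:rigidity}\\
$F_\z$ not entire & at least $k$ & Theorem~\ref{thm:rigidity}\\ \hline
\end{tabular}
\caption{Growth of the coefficients, in the sense of $\limsup$ and up to constant factors. The last two rows hold for full gradients, and for minibatches when the gradients are meromorphic. Theorem~\ref{thm:random} treats minibatches with arbitrary losses.}
\label{tb:rates}
\end{table}

The closest analogue that we know is deterministic. \citet{Szekeres} and \citet{Baker} proved that the formal flow interpolating a meromorphic map of the plane, at a fixed point of multiplier one, converges only for M\"obius maps. The plan of our proof is borrowed from the decomposition theorem of \citet{Cramer}: we identify a Gaussian by showing that a function is entire, has no zeros, and has restricted growth. Here that function is the Gibbs density itself. The passage to random datasets uses the Littlewood--Offord inequality of \citet{Erdos}, with the symmetrization familiar from the Kolmogorov--Rogozin inequality.

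\section{Main Results}
\label{sec:main}

We write $\pi(\phi)=\int\phi\,d\pi$. For $x,y\in\CC^d$, the product $x\cdot y=\sum_a x_ay_a$ is bilinear and $|x|$ is the Euclidean norm. The space $C^\infty_{\pol}$ consists of the smooth functions on $\R^d$ whose derivatives of every order grow at most polynomially, and $\mathcal S$ is the Schwartz space. A function on $\R^d$ is \emph{entire} if it extends holomorphically to $\CC^d$, and \emph{quadratic} if it is a polynomial of degree at most two.

We use the assumptions of \citet{LG}, with smoothness of every order so that all coefficients exist. They are in force throughout.

\begin{assumption}[Regularity]
\label{asm:smooth}
The loss is measurable in $z$. For every $z$, we have $f(\cdot,z)\in C^\infty_{\pol}$, and $\nabla f(\cdot,z)$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissipative]
\label{asm:diss}
For some $m>0$ and $b\ge0$, we have $x\cdot\nabla f(x,z)\ge m|x|^2-b$ for all $x$ and $z$.
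\end{assumption}

Fix $\z$, and let $P_\eta\phi(x)=\E\,\phi(X^+)$ be the transition operator of \eqref{eq:sgld}. Its Taylor series at $\eta=0$ is $\sum_j\eta^jA_j$, where the $A_j$ are differential operators, $A_0=I$, and $A_1=L=\beta^{-1}\Delta-\nabla F_\z\cdot\nabla$. The coefficients in \eqref{eq:series} are $\mu_{0,\z}=1$ and, for $k\ge1$, the solutions of
\begin{equation}
\label{eq:poisson}
L\mu_{k,\z}=-\sum_{j=2}^{k+1}A_j^*\mu_{k+1-j,\z},\qquad \rho_\z(\mu_{k,\z})=0,
\end{equation}
with adjoints taken in $L^2(\rho_\z)$. They are well defined because, for each centered $G\in C^\infty_{\pol}$, the equation $L\mu=G$ has a unique centered solution in $C^\infty_{\pol}$; see \citet{PV} and \citet[Section 6.2]{LG}. Li and Gazeau write the recursion using the modified generator $\mathcal L=\eta^{-1}\log\sum_j\eta^jA_j$. This gives the same coefficients, since $\sum_{j\ge1}\eta^jA_j$ is $\eta\mathcal L$ times an invertible formal series that commutes with $\mathcal L$.\footnote{We normalize $A_j$ as in the statement of their Proposition 5.4. Their explicit formulas for $A_j$ omit a factor $1/j!$.}

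We prove divergence in a form that is already visible to one smooth test function.

\begin{definition}[Rate of Divergence]
Let $a_k\to\infty$ be a positive sequence. The series \eqref{eq:series} \textbf{diverges at rate $a_k$} if there is $\phi\in\mathcal S$ such that
\[
\limsup_{k\to\infty}\frac{|\rho_\z(\phi\,\mu_{k,\z})|^{1/k}}{a_k}>0 .
\]
\end{definition}

This is a lower bound, so it implies divergence at every smaller rate. It also implies that $\sup_N|\pi^N_\z(\phi)|=\infty$ for every $\eta>0$.

Let $\mathcal M$ be the set of real smooth functions $u$ with \emph{meromorphic gradient}, meaning that $h\nabla u$ is entire for some entire $h\not\equiv0$. It is a vector space that contains the quadratics.

\begin{theorem}[Rigidity]
\label{thm:rigidity}
Fix a dataset $\z$. Suppose either that the algorithm uses full gradients, or that $f(\cdot,z_i)\in\mathcal M$ for all $i$.
\begin{enumerate}
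\item[(i)] If $F_\z$ is not entire, the series diverges at rate $k$.
\item[(ii)] If $F_\z$ is not quadratic, the series diverges at rate $k/\log^2k$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:rigidity}. For example, (i) applies to logistic regression with weight decay, at any batch size and on any dataset with a nonzero feature vector. Indeed, the gradients are meromorphic, and $e^{nF_\z}$ is an entire function with zeros.

The second result describes what happens for quadratic losses.

\begin{theorem}[Quadratic Losses]
\label{thm:quadratic}
Fix $\z$, and suppose that $F_\zeta$ is quadratic for every possible $\zeta$. Let $r_k=\|\mu_{k,\z}\|_{L^2(\rho_\z)}^{1/k}$.
\begin{enumerate}
\item[(i)] If $\nabla F_\zeta$ does not depend on $\zeta$, then $r_k$ is bounded, and $\pi^N_\z$ converges in total variation to the stationary law of \eqref{eq:sgld} whenever $0<\eta<2/\|\nabla^2F_\z\|$.
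\item[(ii)] If $\nabla F_\zeta$ depends on $\zeta$ but $\nabla^2F_\zeta$ does not, then $r_k=O(k/\log k)$, and the series diverges at rate $k/\log k$.
\item[(iii)] If $\nabla^2F_\zeta$ depends on $\zeta$, then $ck\le r_k\le Ck$ for some $c,C>0$ and all $k\ge1$, and the series diverges at rate $k$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:quadratic}. Part (i) follows from the well known Gaussian formula for the stationary law. Together with Theorem~\ref{thm:rigidity}, it shows that \emph{with full gradients, $\pi_\z^N$ converges for some $\eta>0$ if and only if $F_\z$ is quadratic}. This holds whether convergence is meant in total variation or in the sense of tempered distributions.

The last result concerns minibatches, and needs nothing beyond Assumptions~\ref{asm:smooth} and~\ref{asm:diss}.

\begin{theorem}[Random Datasets]
\label{thm:random}
For SGLD with minibatches, exactly one of the following holds.
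\begin{enumerate}
\item[(a)] There is a quadratic $q$ such that $\nabla f(\cdot,z)=\nabla q$ for $\mathcal D$-almost every $z$. In this case Theorem~\ref{thm:quadratic}(i) applies almost surely.
\item[(b)] There is $c=c(f,\mathcal D)>0$ such that for every $n\ge2$, with probability at least $1-(1+cn)^{-1/2}$ over $\z\sim\mathcal D^n$, the series diverges at rate $k/\log^2k$ for all $n_b$ and all $\beta$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:random}. The location model $f(x,z)=\frac12|x-z|^2$ with bounded data has $r_k=O(k/\log k)$ on every dataset. Hence the rate in (b) is optimal up to one factor of $\log k$.

\section{Proof Overview}
\label{sec:sketch}

\subsection{Rigidity}

Suppose that the coefficients grow slowly. Then a high order truncation $\pi^N_\z$ is bounded on a fairly large disc of \emph{complex} step sizes, and it is almost stationary there. For real $\eta>0$, a step of SGLD ends with a Gaussian convolution, which damps the frequency $\xi$ by $e^{-\eta|\xi|^2/\beta}$. A bounded holomorphic function that is small on a segment is also small at the center of the disc. So part of the damping survives at $\eta=0$, and this forces $\rho_\z$ and every $\rho_\z\mu_{k,\z}$ to be entire.

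An entire density need not be Gaussian, as mixtures of Gaussians show. The next step is to exclude complex zeros. At a zero of $\rho_\z$, some minibatch gradient has a pole, and the $k$-th stationarity equation contains its $k$-th power. The most singular terms form a sum of exponentials in $k$ with rational coefficients, and we show that it cannot vanish for all large $k$. When $d\ge2$, this requires a point of the zero set whose normal $\nu$ satisfies $\nu\cdot\nu\ne0$. Such a point exists because $\rho_\z$ has no real zeros.

It follows that $F_\z$ is entire. The quantitative form of the first step shows that its Hessian has exponential type zero. Being bounded on $\R^d$, the Hessian is constant.

\subsection{Minibatch Noise}

For quadratic losses, $\mu_{k,\z}$ is a polynomial. If the Hessian is random, its degree is $4k$ and its leading term already has factorial size. If only the linear term is random, take $d=1$ and Hessian $1$. For $\ell\ge3$, the $\ell$-th cumulant of the stationary law is then a multiple of $\eta^\ell/(1-(1-\eta)^\ell)$. Its poles approach $\eta=0$ as $\ell$ grows, and infinitely many of the multiples are nonzero because minibatch noise is bounded and non-constant.

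For general losses, slow growth forces $F_\z\in\mathcal M$. A sum of $n$ independent random functions rarely lies in a given vector space unless the summands do. We use this fact twice, first for $\mathcal M$ and then for the quadratics, which reduces Theorem~\ref{thm:random} to Theorem~\ref{thm:quadratic}.

\section{Discussion}
\label{sec:discussion}

\textbf{On the Signed Measure}. \citet[Appendix A]{LG} observed that $\pi^1_\z$ can take negative values when $\eta$ is large enough. Since $\pi^N_\z$ has total mass one, in every divergent case above its negative mass is unbounded in $N$, at every fixed $\eta>0$.

\medskip\noindent
\textbf{On the Stability Constants}. Their stability proof uses constants $C_{\mu_k}$ that dominate $n\|\rho_\z\mu_{k,\z}-\rho_{\bar\z}\mu_{k,\bar\z}\|_{L^1}$ for neighboring datasets, and then sums $\eta^kC_{\mu_k}$ over $k\le N$. In the location model, take $\z=(z,\dots,z)$ and change one entry to obtain $\bar\z$. Parts (i) and (ii) of Theorem~\ref{thm:quadratic} give $C_{\mu_k}\ge(ck/\log k)^k$ infinitely often. So this sum cannot be bounded uniformly in $N$, even for estimating a mean.

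\medskip\noindent
\textbf{On Particular Test Functions}. The series may still converge against particular functions. For quadratic losses, $P_\eta$ preserves polynomials of each degree, so every stationary moment solves a finite linear system and is analytic at $\eta=0$. In particular, we do not claim that the expansion of the generalization error always diverges.

\medskip\noindent
\textbf{On Further Extensions}. With full gradients, the transition operator of the implicit Euler scheme of \citet{Kopec} equals $P_{-\eta}^{-1}$ as a formal series. Its coefficients are therefore $(-1)^k\mu_{k,\z}$, and Theorem~\ref{thm:rigidity} applies to it as well. We leave two questions open. The first is whether $\log^2k$ can be replaced by $\log k$ in Theorem~\ref{thm:random}. The second is whether a dataset with nonzero gradient noise can ever give a convergent series. Theorem~\ref{thm:random} shows only that such datasets are rare.

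\section{Analytic Continuation: Proof of Theorem~\ref{thm:rigidity}}
\label{sec:rigidity}

\subsection{Notation and Stationarity}

Replacing $(f,\eta,\beta)$ by $(\beta f,\eta/\beta,1)$ leaves \eqref{eq:sgld} unchanged and multiplies $\mu_{k,\z}$ by $\beta^k$. We therefore take $\beta=1$ in this section and the next. We drop the subscript $\z$ from $\rho$ and $\mu_k$, and set
\[
p_k=\rho\mu_k,\qquad g=\nabla F_\zeta .
\]
The field $g$ is uniformly distributed on a finite list $g_1,\dots,g_J$, possibly with repetitions. The symbol $\E$ averages over this list, so $\E g=-\nabla\rho/\rho$. Constants may depend on the list.

By Assumption~\ref{asm:diss}, each $p_k$ and its derivatives have Gaussian decay. Integrating by parts in \eqref{eq:poisson} gives
\begin{equation}
\label{eq:weak}
\sum_{j=0}^k\int (A_j\phi)\,p_{k-j}\,dx=\int\phi\,p_k\,dx,\qquad k\ge0,
\end{equation}
for $\phi\in\mathcal S$ and for exponentials $\phi$. Since $P_\eta\phi(x)=\E\,(e^{\eta\Delta}\phi)(x-\eta g(x))$, we may take adjoints and multiply by the formal series $e^{-\eta\Delta}$. Comparing powers of $\eta$ yields
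\begin{equation}
\label{eq:strong}
\sum_{l=0}^k\frac1{l!}\,\E\,\nabla^l\!\cdot\big(g^{\otimes l}p_{k-l}\big)=\sum_{l=0}^k\frac{(-\Delta)^l}{l!}\,p_{k-l},
\end{equation}
where $\nabla^l\cdot T=\sum\partial_{a_1}\cdots\partial_{a_l}T_{a_1\dots a_l}$.

Let $\|\phi\|_{(s)}=\max_{|\alpha|\le s}\sup_x(1+|x|)^s|\partial_\alpha\phi(x)|$. Suppose that the series does \emph{not} diverge at rate $a_k$. For each $\epsilon>0$, the functionals $(\epsilon a_k)^{-k}p_k$ are then pointwise bounded on $\mathcal S$. By the Banach--Steinhaus theorem there are $B$ and $s$, depending on $\epsilon$, such that
\begin{equation}
\label{eq:BS}
\Big|\int\phi\,p_k\,dx\Big|\le B(\epsilon a_k)^k\|\phi\|_{(s)},\qquad k\ge2,\quad\phi\in\mathcal S .
\end{equation}
Taking real and imaginary parts, we may allow complex valued $\phi$.

\subsection{Fourier Decay of the Coefficients}

For $\xi\in\R^d$, let $\phi_\xi(x)=\exp(\ii\xi\cdot x-x\cdot x/2)$.

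\begin{lemma}[Damping at Step Size Zero]
\label{lm:damping}
There are $c,R_0>0$, independent of $s$, with the following property. Let $R\ge R_0$, and suppose that $|\int\phi\,p_j\,dx|\le BR^j\|\phi\|_{(s)}$ for all $0\le j\le N$ and $\phi\in\mathcal S$. Then for $k\le N$ and $|\xi|^2\le cNR$,
\[
\Big|\int\phi_\xi\,p_k\,dx\Big|\le C_sB(1+|\xi|)^s(16R)^k\,e^{-c|\xi|^2/R}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Complex step sizes.} A Gaussian integral gives
\[
P_\eta\phi_\xi(x)=(1+2\eta)^{-d/2}\,\E\exp\Big(\frac{\ii\xi\cdot y-y\cdot y/2-\eta|\xi|^2}{1+2\eta}\Big),\qquad y=x-\eta g(x).
\]
The right side is holomorphic for $|\eta|\le1/4$, with Taylor coefficients $A_j\phi_\xi(x)$. Note that $g$ is evaluated only at real points. Since $|g(x)|\le C(1+|x|)$, the exponent equals
\[
\ii\xi\cdot x-|x|^2/2+O\big(|\eta|(1+|x|^2+|\xi|^2)\big).
\]
Hence there are $K>0$ and $\eta_0\in(0,1/4]$ such that its real part is at most $1-|x|^2/4+K|\eta||\xi|^2$ for $|\eta|\le\eta_0$. For $\eta\in[0,\eta_0]$ the point $y$ is real, and after decreasing $\eta_0$ the real part is at most $1-|x|^2/4-\eta|\xi|^2/2$.

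Taking up to $s$ derivatives in $x$ produces a factor bounded by $(1+|\xi|)^s$ times a polynomial in $|x|$, and $e^{-|x|^2/4}$ absorbs the polynomial. Thus
\begin{equation}
\label{eq:Pbound}
\|P_\eta\phi_\xi\|_{(s)}\le C_s(1+|\xi|)^s\times
\begin{cases}
e^{K|\eta||\xi|^2}, & |\eta|\le\eta_0,\\
e^{-\eta|\xi|^2/2}, & \eta\in[0,\eta_0].
\end{cases}
\end{equation}

\textbf{Step 2. Smallness on a segment.} Put $R_0=1/(2\eta_0)$ and $h=1/(2R)\le\eta_0$, and define the holomorphic functions
\[
U(\eta)=\sum_{j=0}^N\eta^j\int\phi_\xi\,p_j\,dx,\qquad
V(\eta)=\sum_{j=0}^N\eta^j\int (P_\eta\phi_\xi)\,p_j\,dx .
\]
Let $B'=2C_sB(1+|\xi|)^s$. By \eqref{eq:Pbound}, we have $|U|\le B'$ and $|V|\le B'e^{Kh|\xi|^2}$ on $|\eta|\le h$. We also have $|V|\le B'e^{-h|\xi|^2/8}$ on the segment $[h/4,h/2]$.

By \eqref{eq:weak}, $U-V$ vanishes to order $N+1$ at zero. The Schwarz lemma gives $|U-V|\le B'e^{Kh|\xi|^2}2^{-N}$ on $|\eta|\le h/2$. If $c$ is small, the condition $|\xi|^2\le cNR$ implies $(K+\frac18)h|\xi|^2\le N\log2$. Therefore
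\[
|U|\le2B'e^{-h|\xi|^2/8}\quad\text{on }[h/4,h/2].
\]

\textbf{Step 3. Smallness near the center.} In the disc $|\eta|<h$ slit along $[h/4,h/2]$, the harmonic measure of the slit is at least an absolute constant $\omega>0$ on $|\eta|\le h/8$. The maximum principle for the subharmonic function $\log|U|$ gives $|U|\le2B'e^{-\omega h|\xi|^2/8}$ there. Cauchy's estimate for the $k$-th coefficient of $U$ proves the claim, provided that $c\le\omega/16$.
\end{proof}

\begin{proposition}[Entire Coefficients]
\label{prop:entire}
If the series does not diverge at rate $k$, then every $p_k$ is entire. If it does not diverge at rate $k/\log^2k$, then in addition
\begin{equation}
\label{eq:growth}
\log|\rho(x)|\le C_\delta e^{\delta|x|}\qquad\text{for all }x\in\CC^d\text{ and }\delta>0 .
\end{equation}
\end{proposition}

\begin{proof}
Treat both cases together by writing $a_k=k/\log^{2\kappa}k$ with $\kappa\in\{0,1\}$. Fix $T>0$, and apply \eqref{eq:BS} with $\epsilon=c^3/(2T^2)$, where $c$ is the constant of Lemma~\ref{lm:damping}. For large $r=|\xi|$, choose
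\[
R=\frac{c\,r}{T\log^\kappa r},\qquad N=\Big\lceil\frac{T\,r\log^\kappa r}{c^2}\Big\rceil .
\]
Then $r^2\le cNR$, and $\epsilon\max_{2\le j\le N}a_j\sim R/2$ as $r\to\infty$. After enlarging $B$ to cover $j=0,1$, the lemma applies for all large $r$. For each fixed $k$, it gives
\[
\Big|\int\phi_\xi\,p_k\,dx\Big|\le C(1+r)^{s+k}\exp(-Tr\log^\kappa r).
\]
Since $T$ is arbitrary, the polynomial factor can be dropped.

The integral on the left is the Fourier transform of $e^{-x\cdot x/2}p_k$. It decays faster than every exponential, so $p_k$ is entire by Fourier inversion. When $\kappa=1$, inversion also gives
\[
|e^{-x\cdot x/2}\rho(x)|\le C_T\exp\Big(\sup_{r>0}\big\{r(|x|+1)-Tr\log r\big\}\Big)=C_T\exp\big(Te^{(|x|+1)/T-1}\big)
\]
for $x\in\CC^d$. Taking $T=1/\delta$ proves \eqref{eq:growth}.
\end{proof}

This proposition uses only Assumptions~\ref{asm:smooth} and~\ref{asm:diss}, a fact we will need in Section~\ref{sec:random}.

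\subsection{Excluding Complex Zeros}

\begin{lemma}[A Non-Characteristic Zero]
\label{lm:geometry}
Suppose that $\rho$ is entire and has a zero in $\CC^d$, but none in $\R^d$. Then there are a point $x_0$ and a holomorphic function $t$ near $x_0$ such that $t(x_0)=0$, $\nabla t\cdot\nabla t\ne0$, and $\rho=0$ on $\{t=0\}$.
\end{lemma}

\begin{proof}
The case $d=1$ is immediate, so let $d\ge2$. The function
\[
\psi(x)=|\im x|+\tfrac12\sqrt{1+|\re x|^2}
\]
tends to infinity with $|x|$, so it attains its minimum over $\{\rho=0\}$ at some point $a$. As $\im a\ne0$, it is differentiable at $a$. Its differential is $y\mapsto\re(v\cdot y)$ for a vector $v$ with $|\re v|\le1/2$ and $|\im v|=1$. In particular $v\cdot v\ne0$.

Let $G$ be the lowest nonzero homogeneous part of $\rho(a+y)$, and let $j\ge1$ be its degree. As $s\downarrow0$, the functions $s^{-j}\rho(a+sy)$ converge locally uniformly to $G$. By the minimality of $a$, they have no zeros on a given compact subset of $\{\re(v\cdot y)<0\}$ once $s$ is small. By Hurwitz's theorem, $G$ has no zeros in this half-space. By homogeneity, it has none outside the hyperplane $\{v\cdot y=0\}$. Hence $G$ is a multiple of $(v\cdot y)^j$.

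Choose linear coordinates $(y_1,y')$ with $y_1=v\cdot y$. By the form of $G$, the zeros of $\rho(a+y)$ near $y=0$ satisfy $|y_1|\le C|y'|^{1+1/j}$. By Weierstrass preparation, they are the zeros of a square-free Weierstrass polynomial in $y_1$. Its discriminant $D(y')$ is not identically zero. Choose $e\in\CC^{d-1}\setminus\{0\}$ at which the lowest homogeneous part of $D$ does not vanish. For some $\epsilon>0$ and all small $s>0$, the discriminant then has no zeros on the ball $|y'-se|<\epsilon s$.

On this ball there is a holomorphic root $y_1=\chi(y')$, and $|\chi|\le Cs^{1+1/j}$. Cauchy's estimate gives $|\nabla\chi(se)|\le Cs^{1/j}$. The function $t=y_1-\chi(y')$ therefore has gradient $v+O(s^{1/j})$, with respect to $x$, at the point $(\chi(se),se)$. It has the required properties when $s$ is small.
\end{proof}

\begin{proposition}[No Zeros]
\label{prop:zeros}
If every $p_k$ is entire and every $F_\zeta$ belongs to $\mathcal M$, then $\rho$ has no zeros in $\CC^d$.
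\end{proposition}

\begin{proof}
The fields $g_j$ extend meromorphically to $\CC^d$, with a common entire denominator $h$. Equation \eqref{eq:strong}, the identity $\E g=-\nabla\rho/\rho$, and the symmetry of each $\nabla g_j$ all persist on $\CC^d$. The right side of \eqref{eq:strong} is entire. We assume that $\rho$ has a zero, and show that the left side has a pole for some $k$.

\textbf{Step 1. Leading terms.} Complete the function $t$ of Lemma~\ref{lm:geometry} to holomorphic coordinates $(t,w)$. After moving the base point along $\{t=0\}$, we may assume that $h$ and $\rho$ are each a power of $t$ times a nonvanishing function. Let $\nu(w)$ be $\nabla t$ at $t=0$. For every integer $e$ and holomorphic $u$, we have
\begin{equation}
\label{eq:leading}
\nabla\big[t^e(u(w)+O(t))\big]=t^{e-1}\big(e\,u(w)\,\nu(w)+O(t)\big),
\end{equation}
where $O(t)$ denotes $t$ times a holomorphic function.

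Let $\alpha$ be the largest order of pole of the $g_j$ along $\{t=0\}$. Their average $-\nabla\rho/\rho$ has a pole, so $\alpha\ge1$. Write $g_j=t^{-\alpha}(G_j(w)+O(t))$. By \eqref{eq:leading} and the symmetry of $\nabla g_j$, the matrix $\nu\otimes G_j$ is symmetric. Thus $G_j$ is parallel to $\nu$. Since $\nu\cdot\nu\ne0$, the functions $\gamma_j=G_j\cdot\nu$ are not all identically zero.

For each $i$ with $p_i\not\equiv0$, write $p_i=t^{e_i}(u_i(w)+O(t))$ with $e_i\ge0$ and $u_i\not\equiv0$. Applying \eqref{eq:leading} $l$ times gives
\begin{equation}
\label{eq:term}
\frac1{l!}\nabla^l\!\cdot\big(g_j^{\otimes l}p_i\big)=t^{e_i-(1+\alpha)l}\Big[\binom{e_i-\alpha l}{l}\gamma_j^l\,u_i+O(t)\Big].
\end{equation}

\textbf{Step 2. The most singular coefficient.} Let $\sigma=\min_i\{e_i+(1+\alpha)i\}$. Let $I$ be the finite set of minimizers, and let $i_0=\min I$. Fix $w$ such that $u_{i_0}(w)\ne0$ and some $\gamma_j(w)\ne0$. From now on we evaluate at this $w$.

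Put $l=k-i$ in \eqref{eq:term}. The lowest power of $t$ that can occur on the left of \eqref{eq:strong} is $t^{\sigma-(1+\alpha)k}$, and only indices $i\in I$ contribute to it. For large $k$ this power is negative, so its coefficient vanishes:
\[
\sum_{j=1}^J\sum_{i\in I}u_i\,\gamma_j^{k-i}\binom{\sigma-\alpha k-i}{k-i}=0 .
\]
Write $(x)_i=x(x-1)\cdots(x-i+1)$. For $x<0$, we have $\binom xk\ne0$ and $\binom{x-i}{k-i}=\binom xk(k)_i/(x)_i$. Dividing by $\binom{\sigma-\alpha k}{k}$, we obtain for all large $k$
\begin{equation}
\label{eq:expsum}
\sum_{j:\,\gamma_j\ne0}\gamma_j^k\,R_{\gamma_j}(k)=0,
\qquad\text{where}\quad
R_\gamma(k)=\sum_{i\in I}u_i\,\gamma^{-i}\frac{(k)_i}{(\sigma-\alpha k)_i}.
\end{equation}

\textbf{Step 3. No cancellation.} Equal values of $\gamma_j$ contribute equal terms to \eqref{eq:expsum}. The sequences $k^e\gamma^k$, for integers $e\ge0$ and distinct $\gamma\ne0$, are linearly independent on every tail of the integers. After clearing denominators, we conclude that each rational function $R_{\gamma_j}$ in \eqref{eq:expsum} is identically zero.

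Now evaluate one of them at $k=i_0$. For $i\in I$, we have $\sigma\ge(1+\alpha)i\ge i+\alpha i_0$, so every denominator $(\sigma-\alpha i_0)_i$ is positive. The numerator $(i_0)_i$ vanishes for $i>i_0$. Only the term $i=i_0$ remains, and it is nonzero. This is a contradiction.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Suppose that the series does not diverge at rate $k$. By Proposition~\ref{prop:entire}, every $p_k$ is entire. Also, every $F_\zeta$ lies in $\mathcal M$. With minibatches this follows from the hypothesis, and with full gradients it follows from $\rho\nabla F_\z=-\nabla\rho$. By Proposition~\ref{prop:zeros}, $\rho$ has no zeros, so it has an entire logarithm. Thus $F_\z$ is entire, which proves (i).

Suppose next that the series does not diverge at rate $k/\log^2k$. Then $F_\z$ is entire as before, and \eqref{eq:growth} gives $\re(-F_\z(x))\le C_\delta e^{\delta|x|}$ for every $\delta>0$. The Borel--Carath\'eodory inequality on complex lines through the origin, followed by Cauchy's estimates, gives
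\[
\|\nabla^2F_\z(x)\|\le C'_\delta e^{2\delta|x|},\qquad x\in\CC^d .
\]
So along any real line, each entry of $\nabla^2F_\z$ extends to an entire function of one variable of exponential type zero. It is bounded by $M$ on the real axis. An entire function of type $\tau$ with this bound is at most $Me^{\tau|\im s|}$ in modulus at every $s\in\CC$ \citep[Theorem 6.2.4]{Boas}. With $\tau=0$, Liouville's theorem shows that the entry is constant. Hence $F_\z$ is quadratic, which proves (ii).
\end{proof}

\section{Quadratic Losses: Proof of Theorem~\ref{thm:quadratic}}
\label{sec:quadratic}

\subsection{A Recursion for the Laplace Transform}

Write $g(x)=Hx-u$, where the symmetric matrix $H$ and the vector $u$ take finitely many values. Assumption~\ref{asm:diss} makes $\bar H=\E H$ positive definite. After a translation and a rotation, we have $\E u=0$ and $\bar H=\mathrm{diag}(h_1,\dots,h_d)$. Then $\rho=\mathcal N(0,S)$ with $S=\bar H^{-1}$. We abbreviate $\|\cdot\|_{L^p(\rho)}$ to $\|\cdot\|_p$. Define the entire functions
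\[
Q_k(\lambda)=e^{-\lambda\cdot S\lambda/2}\int e^{\lambda\cdot x}p_k(x)\,dx,\qquad\lambda\in\CC^d .
\]
We have $Q_0=1$, and $Q_k(0)=0$ for $k\ge1$. Apply \eqref{eq:weak} to $\phi=e^{\lambda\cdot x}$. It says that the formal series $Q=\sum_k\eta^kQ_k$ is fixed by the operator
\begin{equation}
\label{eq:T}
T(\eta)Q(\lambda)=\E\Big[\exp\Big(\eta Y(\lambda)+\eta\,u\cdot\lambda+\frac{\eta^2}2H\lambda\cdot SH\lambda\Big)\,Q(\lambda-\eta H\lambda)\Big],
\end{equation}
where $Y(\lambda)=\lambda\cdot S(\bar H-H)\lambda$.

Expand $T(\eta)=\sum_j\eta^jT_j$. Then $T_0=I$ and $T_1=-\Lambda$, where $\Lambda=\bar H\lambda\cdot\nabla$ multiplies $\lambda^\alpha$ by $\sum_a\alpha_ah_a$. Consequently
\begin{equation}
\label{eq:Qrec}
\Lambda Q_k=\sum_{j=2}^{k+1}T_jQ_{k+1-j}.
\end{equation}
For $j\ge1$, the operator $T_j$ maps a homogeneous polynomial of degree $\ell$ to a polynomial with degrees in $[\ell,\ell+2j]$ and no constant term. By induction, $Q_k$ is a polynomial of degree at most $4k$.

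For a polynomial $P=\sum_\alpha c_\alpha\lambda^\alpha$, set
\[
|P|_1=\sum_\alpha|c_\alpha|,\qquad [P]=\sum_\alpha|c_\alpha|\sqrt{|\alpha|!}\,.
\]

\begin{lemma}[Sufficient to Estimate $Q_k$]
\label{lm:norms}
We have $C^{-k}[Q_k]\le\|\mu_k\|_2\le C^k[Q_k]$ for $k\ge1$. If $\limsup_k[Q_k]^{1/k}/a_k>0$, then the series diverges at rate $a_k$.
\end{lemma}

\begin{proof}
The transform taking $\mu_k$ to $Q_k$ is injective on $L^2(\rho)$. It sends the Hermite polynomial $\mathrm{He}_\alpha(\bar H^{1/2}x)$, whose squared norm is $\alpha!$, to $(S^{1/2}\lambda)^\alpha$. So if $Q_k=\sum c_\alpha\lambda^\alpha$, then $\mu_k$ is a polynomial of degree at most $4k$, and $\|\mu_k\|_2^2=\sum|c_\alpha|^2\alpha!\,h^\alpha$. The first claim follows from $\alpha!\le|\alpha|!\le d^{|\alpha|}\alpha!$.

For the second claim, we use $p_k$ as its own test function. Gaussian hypercontractivity gives $\|\mu_k\|_4\le3^{2k}\|\mu_k\|_2$ for polynomials of this degree \citep[Theorem 5.10]{Janson}. By Cauchy--Schwarz, the ball $|x|\le C\sqrt k$ carries at least half of $\int\mu_k^2\rho\,dx$ if $C$ is large. On this ball $\rho\ge e^{-C'k}$. Therefore
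\[
\int p_k^2\,dx\ge C_0^{-k}\|\mu_k\|_2^2 .
\]
The normalized Hermite functions are uniformly bounded, so $|P|\rho^{1/2}\le Ck^{d/2}\|P\|_2$ for every polynomial $P$ of degree at most $4k$. The Hermite expansion also gives $\|\partial_aP\|_2\le C\sqrt k\,\|P\|_2$. Together these yield $\|p_k\|_{(s)}\le C_sk^{(s+d)/2}\|\mu_k\|_2$.

If the series does not diverge at rate $a_k$, then \eqref{eq:BS} with $\phi=p_k$ gives $\limsup_k\|\mu_k\|_2^{1/k}/a_k\le C_0\epsilon$. Since $\epsilon$ is arbitrary, the second claim follows.
\end{proof}

\subsection{Random Hessians}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(iii)]
\textbf{Step 1. Lower bound.} Let $Q_k^{\mathrm{top}}$ be the part of $Q_k$ of degree $4k$. Only $j=2$ contributes to this degree in \eqref{eq:Qrec}, and
\[
\Lambda Q_k^{\mathrm{top}}=\tfrac12\E[Y^2]\,Q_{k-1}^{\mathrm{top}} .
\]
Since $\Lambda$ is a derivation, the solution is $Q_k^{\mathrm{top}}=\Omega^k/k!$, where $\Omega$ is the quartic form $\frac12\Lambda^{-1}\E[Y^2]$.

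If $\Omega=0$, then $Y$ vanishes on $\R^d$ for every minibatch. This means that $S(\bar H-H)+(\bar H-H)S=0$. As $S$ is diagonal and positive, it forces $H=\bar H$, contrary to the hypothesis. So $\Omega(\lambda_0)\ne0$ for some $\lambda_0$ with $|\lambda_0|\le1$, and
\[
[Q_k]\ge\frac{\sqrt{(4k)!}}{k!}\,|\Omega(\lambda_0)|^k\ge k!\,|\Omega(\lambda_0)|^k .
\]

\textbf{Step 2. Upper bound.} Let $P$ be homogeneous of degree $\ell$, and let $\ell'\ge\max(\ell,1)$. By \eqref{eq:T}, the part of $T_jP$ of degree $\ell'$ has $|\cdot|_1$ norm at most $|P|_1$ times the coefficient of $\eta^jr^{\ell'}$ in
\[
\exp\big(C(\eta r^2+\eta r+\eta^2r^2)\big)\,(1+C\eta)^\ell\,r^\ell .
\]
This series has nonnegative coefficients. Evaluating it at $\eta=1/\ell'$ and $r=\sqrt{\ell'}$ bounds that coefficient by $C'(\ell')^{j-(\ell'-\ell)/2}$. In degree $\ell'$, the operator $\Lambda^{-1}$ has norm at most $C/\ell'$. Moreover $\sqrt{\ell'!/\ell!}\le(\ell')^{(\ell'-\ell)/2}$. Summing over the at most $2j+1$ values of $\ell'$, we find
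\[
[\Lambda^{-1}T_jP]\le(C_1N)^{j-1}[P]\qquad\text{whenever }j\ge2\text{ and }\ell+2j\le4N .
\]
For $k\le N$, all terms of \eqref{eq:Qrec} meet this condition. Hence $[Q_k]\le\sum_{i=1}^k(C_1N)^i[Q_{k-i}]$, and induction gives $[Q_k]\le(2C_1N)^k$. Take $k=N$, and apply Lemma~\ref{lm:norms} to both bounds.
\end{proof}

\subsection{A Common Hessian}

Suppose now that $H=\bar H$. Near $\theta=0$, write
\[
K(\theta)=\tfrac12\theta\cdot\bar H\theta+\log\E e^{u\cdot\theta}=\sum_{|\alpha|\ge2}\kappa_\alpha\theta^\alpha,\qquad|\kappa_\alpha|\le C^{|\alpha|}.
\]
By \eqref{eq:T}, the formal series $\Psi=\log Q$ satisfies $\Psi(\lambda)-\Psi(\lambda-\eta\bar H\lambda)=K(\eta\lambda)$. Comparing coefficients of $\lambda^\alpha$ gives
\begin{equation}
\label{eq:Psi}
\Psi=\sum_{|\alpha|\ge2}\frac{\kappa_\alpha\,\eta^{|\alpha|}}{1-\prod_a(1-\eta h_a)^{\alpha_a}}\;\lambda^\alpha ,
\end{equation}
where each fraction stands for its Taylor series in $\eta$.

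\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(i)]
Here $u=0$, so $\Psi=\sum_a\eta\lambda_a^2/(4-2\eta h_a)$. It follows that the $p_k$ are the Taylor coefficients in $\eta$ of the centered Gaussian density with inverse covariance $\bar H-\eta\bar H^2/2$. For $0<\eta<2/\|\bar H\|$, this is the stationary density of \eqref{eq:sgld}. As a function of $\eta$ with values in $L^1(\R^d)$, it is holomorphic on $|\eta|<2/\|\bar H\|$, so its Taylor series converges there. Its ratio to $\rho$ is holomorphic near $\eta=0$ with values in $L^2(\rho)$, so $r_k$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(ii)]
\textbf{Step 1. Upper bound.} For $|\alpha|=\ell$ and $\ell|\eta|\le1$, the denominator in \eqref{eq:Psi} is $\eta\sum_a\alpha_ah_a+O(\ell^2|\eta|^2)$. So $\eta$ divided by it is holomorphic and uniformly bounded on a disc $|\eta|\le c/\ell$. By Cauchy's estimate, the part of $\Psi$ of degree $\ell\ge2$ in $\lambda$ and order $\ell-1+i$ in $\eta$, where $i\ge0$, has $|\cdot|_1$ norm at most $C_2^{\ell-1}(C_2\ell)^i$.

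Put $\tau=\log N/(8C_2N)$ and $r=\sqrt{2N}$. Truncate $\Psi$ after order $\eta^N$, replace its coefficients by their absolute values, and evaluate at $\eta=\tau$ and $\lambda=(r,\dots,r)$. The result is at most
\[
\Sigma=r\sum_{\ell\ge2}(C_2\tau r)^{\ell-1}\sum_{i=0}^N(C_2\tau\ell)^i .
\]
For large $N$, we have $C_2\tau r\le N^{-1/4}$. If $\ell\le N/\log N$, the inner sum is at most $2$, and these terms contribute $O(N^{1/4})$. For larger $\ell$, the inner sum is at most $(N+1)e^{C_2\tau\ell N}=(N+1)N^{\ell/8}$, and these terms contribute $o(1)$. Hence $\Sigma\le N$ for large $N$.

In each term of $\Psi$, the degree in $\lambda$ is at most twice the order in $\eta$. So $Q_N$ has degree at most $2N$, and $\sqrt{\ell!}\le r^\ell$ for all of its degrees $\ell$. Since $Q=e^\Psi$, we obtain
\[
[Q_N]\le\tau^{-N}e^\Sigma\le(CN/\log N)^N .
\]

\textbf{Step 2. Lower bound.} Some coordinate of $u$ is not constant, say $u_1$. The function $\theta\mapsto\E e^{u_1\theta}$ is entire of exponential type. It must have a zero, since otherwise Hadamard's theorem would make it a pure exponential, and $u_1$ would be constant. Its logarithm therefore has a finite radius of convergence. With $\kappa_\ell=\kappa_{(\ell,0,\dots,0)}$, this says that
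\begin{equation}
\label{eq:cumulants}
\limsup_{\ell\to\infty}|\kappa_\ell|^{1/\ell}>0 .
\end{equation}

Assume for contradiction that $[Q_k]^{1/k}=o(k/\log k)$. For large $\ell$, set
\[
N=\lceil2\ell\log\ell\rceil,\qquad\eta_*=\frac{1-e^{2\pi\ii/\ell}}{h_1},\qquad\tau=3|\eta_*| .
\]
Then $4/(h_1\ell)\le|\eta_*|\le2\pi/(h_1\ell)$, and $\max_{1\le k\le N}[Q_k]^{1/k}=o(\ell)$. So $\sum_{k=1}^N\tau^k[Q_k]\le1/2$ for large $\ell$. The function
\[
\log\sum_{k=0}^N\eta^kQ_k(\theta,0,\dots,0)
\]
is thus holomorphic and bounded by $1$ for $|\eta|\le\tau$ and $|\theta|\le1$. Let $\chi(\eta)$ be its coefficient of $\theta^\ell$, so that $|\chi|\le1$.

By \eqref{eq:Psi}, the function
\[
E(\eta)=\big(1-(1-\eta h_1)^\ell\big)\chi(\eta)-\kappa_\ell\eta^\ell
\]
vanishes to order $N+1$ at zero. It is bounded on $|\eta|\le\tau$ by a constant independent of $\ell$. Its first term vanishes at $\eta_*$, so the Schwarz lemma gives
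\[
|\kappa_\ell|\,|\eta_*|^\ell=|E(\eta_*)|\le C\,3^{-N}\le C\ell^{-2\ell}.
\]
Hence $|\kappa_\ell|^{1/\ell}=O(1/\ell)$, which contradicts \eqref{eq:cumulants}. Lemma~\ref{lm:norms} now gives both claims.
\end{proof}

\section{Random Datasets: Proof of Theorem~\ref{thm:random}}
\label{sec:random}

We regard $f(\cdot,z)$ as a random element of the Polish space $C^\infty(\R^d)$, and we complete all probability measures. Recall that a Suslin set is a projection of a Borel set in a product of Polish spaces, and that Suslin sets are universally measurable. The quadratics form a closed subspace. The subspace $\mathcal M$ is Suslin, since it is the projection of the Borel set of triples $(u,h,G)$ with $h$ and $G$ entire, $h\not\equiv0$, and $h\nabla u=G$ on $\R^d$.

\begin{lemma}[Averages Avoid Subspaces]
\label{lm:LO}
Let $\mathcal V\subset C^\infty(\R^d)$ be a Suslin linear subspace with $\PP(f(\cdot,z)\notin\mathcal V)>0$. Then $\PP(F_\z\in\mathcal V)$ is less than $1$ for every $n$, and is $O(n^{-1/2})$.
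\end{lemma}

\begin{proof}
Write $f_i=f(\cdot,z_i)$ and $\theta=\PP(f_1-f_2\notin\mathcal V)$. Note that $\theta\ge\PP(f_1\in\mathcal V)\,\PP(f_2\notin\mathcal V)$. If $\theta=0$, then almost surely $f_1\notin\mathcal V$ and $F_\z-f_1\in\mathcal V$. In this case $\PP(F_\z\in\mathcal V)=0$.

Suppose that $\theta>0$. Generate each $f_i$ by drawing two independent copies $f_i^+,f_i^-$ and selecting one of them with a fair sign. The number $K$ of differences $f_i^+-f_i^-$ outside $\mathcal V$ is binomial with parameters $n$ and $\theta$. Condition on all the copies. On their finite dimensional span modulo $\mathcal V$, choose a real linear functional that is nonzero on each of these $K$ differences.

The event $F_\z\in\mathcal V$ then forces a sum of $K$ nonzero real numbers with independent fair signs to take a prescribed value. By \citet{Erdos}, this has probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. Hence
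\[
\PP(F_\z\in\mathcal V)\le\Big(\E\frac1{K+1}\Big)^{1/2}=\Big(\frac{1-(1-\theta)^{n+1}}{(n+1)\theta}\Big)^{1/2},
\]
which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The alternatives exclude each other by Theorem~\ref{thm:quadratic}(i). Suppose that (a) fails. Call a dataset \emph{slow} if, for some $n_b$ and $\beta$, its series does not diverge at rate $k/\log^2k$. It suffices to enclose the slow datasets in an event whose probability is less than $1$ for each $n\ge2$ and is $O(n^{-1/2})$. Any such sequence of probabilities is bounded by $(1+cn)^{-1/2}$ for some $c>0$. There are three cases.

Suppose first that $f(\cdot,z)\notin\mathcal M$ with positive probability. On a slow dataset, $\rho_\z$ is entire by Proposition~\ref{prop:entire}, and so $F_\z\in\mathcal M$. Lemma~\ref{lm:LO} with $\mathcal V=\mathcal M$ gives the claim.

Suppose next that $f(\cdot,z)\in\mathcal M$ almost surely, but that it is non-quadratic with positive probability. By Theorem~\ref{thm:rigidity}(ii), almost every slow dataset has $F_\z$ quadratic. Lemma~\ref{lm:LO}, applied to the space of quadratics, gives the claim.

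Suppose finally that $f(\cdot,z)$ is almost surely quadratic. Every minibatch $(z_i,\dots,z_i)$ has positive probability. So by Theorem~\ref{thm:quadratic}, almost every slow dataset satisfies $\nabla f(\cdot,z_1)=\dots=\nabla f(\cdot,z_n)$. Since (a) fails, $\theta=\PP(\nabla f(\cdot,z_1)\ne\nabla f(\cdot,z_2))$ is positive. Splitting the data into disjoint pairs bounds the probability of this event by $(1-\theta)^{\lfloor n/2\rfloor}$.
\end{proof}

\end{document}
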